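# A Short Proof of the Convergence Rates of the Scale-Normalized Banded Kronecker Sparse Precision Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liang, Ma and Ma state convergence rates for a penalized estimator of a precision matrix that is the Kronecker product of a banded and a sparse matrix. We give a short proof of all these rates under their sparsity, spectral, tail and growth conditions. One argument covers sub-Gaussian and normal data, and it bounds all rows of the Cholesky factor simultaneously. Read literally, their statement is false, and we prove it with two corrections that we show to be needed: the tuning constants must be large enough, and the scale shared by the two factors must be normalized. With the determinant of the sparse factor fixed, no further assumption is required. An unconstrained local minimizer has the same rates after rescaling, provided that the banding penalty of the true factor is of the order of its dimension.

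*Key words and phrases:* Basic inequality; Cholesky factor; Hierarchical group lasso; Identifiability; Kronecker product.

## 1. Introduction

When $K$ outcomes are recorded at $J$ times, each subject contributes a $K\times J$ matrix. Under a separable model, the precision matrix has one factor for time and one for the outcomes. Liang, Ma and Ma (accepted; henceforth LMM) take the first factor to be banded and the second to be sparse. Their Banded Kronecker Sparse (BKS) estimator combines the penalty of Yu and Bien (2017) with the graphical lasso. Their main result, Theorem 2, gives rates for a local minimizer, with faster rates for normal data.

The literature on two sparse factors follows two approaches. The first expands the objective in both factors and shows that it increases on the boundary of a small Frobenius neighborhood (Leng and Tang, 2012), as Rothman et al. (2008) did for one matrix. Sun and Khare (2025) identified gaps in earlier two-factor proofs of this kind, including their treatment of scale, and gave a proof under a determinant constraint. Theirs is the closest work to ours. It takes seven steps, splits the objective into eight terms, and splits the random interaction term further. When $K\asymp J$ and each factor has of order $K$ nonzero off-diagonal entries, it requires $K\log K=o(n)$. The normal case of LMM assumes only $\log K=o(n)$, and also asks for a bound on each row. Sun and Khare treat a different penalty and more general sparsity levels, so neither their theorem nor ours contains the other.

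The second approach studies the iterates of alternating minimization (Tsiligkaridis et al., 2013; Lyu et al., 2020). It rests on the fact that, in the population, an error in one factor only rescales the problem for the other.

We apply this fact to a joint minimizer. We minimize over a product of $\ell_1$ balls whose radii are much larger than the expected errors. We then compare the minimizer with the points obtained by resetting the sparse factor, or a single Cholesky row, to its true value. Each comparison is a lasso basic inequality, and together they show that the minimizer is interior. No joint expansion, boundary analysis or iteration is needed.

The ingredients are known. The determinant constraint, and its use to make a trace term second order, appear in Sun and Khare (2025), as do the three concentration bounds we use. The separation into rows is due to Yu and Bien (2017). Basic inequalities are standard (Bühlmann and van de Geer, 2011), and so is restricting a nonconvex criterion to an $\ell_1$ ball (Loh and Wainwright, 2015). The only outside result in our proof of the rates is Bernstein's inequality. We neither use nor assess the argument in LMM's separate supplement.

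Section 2 sets out the model and the estimator. Section 3 states the rates and explains why the original statement must be corrected. Section 4 concludes, and the Supplementary Materials that follow contain complete proofs.

## 2. Model and Estimation

### 2.1 Model setup

The observations $Y_1,\dots,Y_n$ are iid $K\times J$ matrices with mean zero and $\operatorname{cov}\{\operatorname{vec}(Y_i)\}=\Sigma=R\otimes W$, where $W_{11}=1$. Put $m=KJ$, $\Omega=W^{-1}$ and $R^{-1}=L^{\mathrm T}L$, with $L$ lower triangular with positive diagonal.

The parameter space $\mathcal P$ consists of the pairs $(A,B)$ in which $A$ is a $K\times K$ positive definite matrix and $B$ is a $J\times J$ lower triangular matrix with positive diagonal. The true pair is $(\Omega,L)$. We write $B_j\in\mathbb R^J$ for the $j$th row of $B$, taken as a column vector. The norms $|\cdot|_1$ and $|\cdot|_\infty$ are entrywise.

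### 2.2 Estimation

Let $p_j(x)=\sum_{l<j}\|x_{1:l}\|_2$ and $P(B)=\sum_jp_j(B_j)$. The BKS objective is
$$
Q_\lambda(A,B)=-J\log\det A-2K\log\det B+\frac1n\sum_{i=1}^n\operatorname{tr}(Y_i^{\mathrm T}AY_iB^{\mathrm T}B)+\lambda_1J|A|_1+\lambda_2KP(B).
$$
A *rescaling* $(tA,t^{-1/2}B)$, $t>0$, gives the same estimate $B^{\mathrm T}B\otimes A$ of $\Sigma^{-1}$, and
$$
Q_\lambda(tA,t^{-1/2}B)=Q_\mu(A,B),\qquad \mu=(t\lambda_1,\;t^{-1/2}\lambda_2).\tag{2.1}
$$
The *normalized version* of $(A,B)$ is the rescaling with $t=(A^{-1})_{11}$. It obeys the convention $W_{11}=1$.

To describe the objective one block at a time, define
$$
G(A)=\frac1{nK}\sum_iY_i^{\mathrm T}AY_i,\qquad H(B)=\frac1{nJ}\sum_iY_iB^{\mathrm T}BY_i^{\mathrm T}.
$$
Their means are $\alpha(A)R$ and $\beta(B)W$, where $\alpha(A)=\operatorname{tr}(WA)/K$ and $\beta(B)=\sum_jB_j^{\mathrm T}RB_j/J$. Up to additive constants, $Q_\mu$ equals $Jh(A)$ when $B$ and $\det A$ are fixed, and $K\sum_jf_j(B_j)$ when $A$ is fixed, where
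$$
h(A)=\operatorname{tr}\{H(B)A\}+\mu_1|A|_1,\qquad f_j(x)=x^{\mathrm T}G(A)x-2\log x_j+\mu_2p_j(x).
$$

## 3. Statistical Properties

As in LMM, both $n$ and $m$ tend to infinity. Their conditions are the following, with all constants understood to be free of $n$.

**(C1)** $L_{jl}=0$ for $l<j-d_j$, where $0\le d_j\le\min(d,j-1)$ for a constant $d$. The number $w$ of nonzero off-diagonal entries of $\Omega$ is $O(K)$.

**(C2)** The singular values of $L$ and $\Omega$ lie in $[1/\tau,\tau]$ for a constant $\tau\ge1$.

**(C3)** There are constants $\psi,b>0$ with $\mathrm E\exp(\psi y^2)\le b$ for every entry $y$ of $Y_1$.

Put $\epsilon=(\log m/n)^{1/2}$. The two parts of their theorem correspond to two cases.

- **Case I.** $(K+J)\log m=o(n)$. Set $\eta=\epsilon$.
- **Case II.** The data are normal, $J\log J\asymp K\log K$, and $\log m=o(n)$. Set $\eta=\epsilon/\sqrt J$.

In Case II we have $J\asymp K\to\infty$, so $\eta\asymp\{\log K/(nJ)\}^{1/2}\asymp\{\log J/(nK)\}^{1/2}$. In both cases, $\eta\le\epsilon\to0$ and $(K+J)\eta^2\to0$.

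### 3.1 Convergence rates

All six rates stated by LMM are contained in
$$
\|A-\Omega\|_F=O_p(\sqrt K\eta),\quad \max_j\|B_j-L_j\|_2=O_p(\eta),\quad \|B^{\mathrm T}B\otimes A-\Sigma^{-1}\|_F=O_p(\sqrt m\,\eta).\tag{3.1}
$$
We measure the balance between the two penalties at the truth by
$$
t_0=\left\{\frac{\lambda_2KP(L)}{2\lambda_1J|\Omega|_1}\right\}^{2/3}.
$$

**Theorem 1.** *Assume (C1)–(C3) and Case I or II. Let $c_1\eta\le\lambda_1,\lambda_2\le c_2\eta$ for constants $c_1\le c_2$, with $c_1$ sufficiently large.*

*(a) With probability tending to one, $Q_\lambda$ has a local minimizer on $\{(A,B)\in\mathcal P:\det A=1\}$ whose normalized version satisfies (3.1).*

*(b) If $\liminf P(L)/J>0$, the same holds for a local minimizer on all of $\mathcal P$. If also $t_0=1+O(\eta)$, this minimizer satisfies (3.1) without normalization.*

The threshold for $c_1$ depends only on the constants in the assumptions, including the lower limit in (b). The constraint in (a) excludes no precision matrix, since every pair has exactly one rescaling that satisfies it. The first condition in (b) holds whenever the average of the $|L_{j,j-1}|$ is bounded away from zero. The second can then be met by a suitable ratio $\lambda_1/\lambda_2\asymp1$.

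### 3.2 Necessity of the corrections

LMM's statement asks only that $\lambda_1\asymp\lambda_2\asymp\eta$, and places no scale constraint on the minimizer. The next result shows that this is not enough. It is not used in the proof of Theorem 1. In each part, existence is meant with probability tending to one.

**Proposition 1.** *Assume (C1)–(C3), Case I or II, $(K+J)\log m=o(n)$, and $\lambda_1\asymp\lambda_2\asymp\eta$.*

*(a) If some rescaling of a local minimizer on $\mathcal P$ satisfies (3.1), then $\liminf P(L)/J>0$. If the minimizer itself satisfies (3.1), then $t_0\to1$.*

*(b) If $K\to\infty$ and a local minimizer subject to $(A^{-1})_{11}=1$ satisfies (3.1), then $t_0\to1$.*

*(c) There is a model in Case I, with $\lambda_1=\lambda_2=\eta/8$ and $t_0=1$, for which the conclusions of Theorem 1(a) and 1(b) both fail.*

**Remark 1.** Take normal data with $J=2$, $n=K^2$, $\Omega=I$, $L_{11}=L_{22}=1$ and $\lambda_1=\lambda_2\asymp\epsilon$. Since $J$ is fixed, (3.1) in Case I is exactly LMM's conclusion. If $L_{21}=1$, then $t_0=4^{-2/3}$, so that conclusion fails whether or not $W_{11}=1$ is imposed during minimization. If $L_{21}\to0$, no rescaling of an unconstrained local minimizer satisfies it. Theorem 1(a) covers both models.

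## 4. Conclusions

With the scale normalized and the tuning constants large enough, the BKS rates follow from one deviation bound and two basic inequalities. Normality serves only to sharpen the deviation bound at the true parameter. Like LMM's theorem, Theorem 1 asserts that a good local minimizer exists. It does not assert that a particular algorithm finds it.

## Supplementary Materials

### S1 Convergence rates: Proof of Theorem 1

Let $r=\eta/(2\tau\epsilon)$. Then $r\le1/(2\tau)$ and $\eta=o(r)$. Define
$$
\mathcal N=\{(A,B)\in\mathcal P:\ |A-\Omega|_1\le rK,\ \max_j|B_j-L_j|_1\le r\},
$$
and let $\mathcal N_0$ be the subset on which $\det A=\det\Omega$.

By (C1) and (C2), $|\Omega|_1\asymp K$, $|L_j|_1\le(d+1)\tau$ and $L_{jj}\ge1/\tau$, and the eigenvalues of $R$ lie in $[\tau^{-2},\tau^2]$. Hence, on $\mathcal N$,
$$
B_{jj}\ge\frac1{2\tau},\qquad \beta(B)\ge\frac1{4\tau^4},\qquad |B_j|_1+|L_j|_1\le\gamma:=2(d+1)\tau+1.
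$$
The set $\mathcal N_0$ is compact, because a limit of positive definite matrices with a fixed determinant is positive definite.

**Lemma 1.** *There is a constant $C_0$ such that, with probability tending to one, every $(A,B)\in\mathcal N$ satisfies*
$$
|G(A)-\alpha(A)R|_\infty\le C_0\eta,\qquad |H(B)-\beta(B)W|_\infty\le C_0\eta.
$$

*Proof.* Let $z_1,\dots,z_N\in\mathbb R^q$ be iid, with coordinates obeying a bound of the form (C3). By Bernstein's inequality (Vershynin, 2018, Lemma 2.7.7 and Corollary 2.8.3), each entry of $N^{-1}\sum_iz_iz_i^{\mathrm T}$ deviates from its mean by more than $x\in[0,1]$ with probability at most $2e^{-cNx^2}$, where $c=c(\psi,b)>0$. If $q\to\infty$ and $\log q=o(N)$, a union bound gives, with probability tending to one,
$$
\Big|N^{-1}\sum_iz_iz_i^{\mathrm T}-\mathrm Ez_1z_1^{\mathrm T}\Big|_\infty\le C(\log q/N)^{1/2}.\tag{S.1}
$$
In particular, $S=n^{-1}\sum_i\operatorname{vec}(Y_i)\operatorname{vec}(Y_i)^{\mathrm T}$ satisfies $|S-\Sigma|_\infty\le C\epsilon$.

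Write the two deviations in the lemma as $U(A)$ and $V(B^{\mathrm T}B)$, where $U$ and $V$ are linear maps. Each entry of $KU(M)$ or $JV(M)$ is a combination of entries of $S-\Sigma$ whose coefficients are the entries of $M$. Therefore
$$
|U(M)|_\infty\le C\epsilon|M|_1/K,\qquad |V(M)|_\infty\le C\epsilon|M|_1/J.\tag{S.2}
$$
On $\mathcal N$ we have $|A-\Omega|_1\le rK$. Since $B^{\mathrm T}B=\sum_jB_jB_j^{\mathrm T}$, we also have $|B^{\mathrm T}B-L^{\mathrm T}L|_1\le\gamma rJ$. Both deviations are thus within $O(\epsilon r)=O(\eta)$ of their values at $(\Omega,L)$.

In Case I, those values are $O(\eta)$ by (S.2). In Case II, the $nK$ rows of the matrices $\Omega^{1/2}Y_i$ are iid $N(0,R)$, and the $nJ$ columns of the matrices $Y_iL^{\mathrm T}$ are iid $N(0,W)$. Their second-moment matrices are $G(\Omega)$ and $H(L)$, so (S.1) gives the bound $O(\eta)$. ∎

The rest of the proof is deterministic. We work on the event of Lemma 1, take $n$ large, and suppose that
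$$
4\gamma C_0\eta\le\mu_1,\mu_2\le C_1\eta\tag{S.3}
$$
for a constant $C_1$. The constants in $O(\cdot)$ are nonrandom and do not depend on $j$.

**Lemma 2.** *If $(A,B)\in\mathcal N_0$ and $h(A)\le h(\Omega)$, then*
$$
\|A-\Omega\|_F=O(\sqrt K\eta),\qquad |A-\Omega|_1=O(K\eta),\qquad \alpha(A)=1+O(\eta^2).
$$

*Proof.* Put $\Delta=A-\Omega$. Splitting the entries according to the support of $\Omega$ gives $|A|_1-|\Omega|_1\ge|\Delta|_1-2\sqrt{K+w}\,\|\Delta\|_F$. Lemma 1 gives $\operatorname{tr}\{H(B)\Delta\}\ge\beta(B)\operatorname{tr}(W\Delta)-\mu_1|\Delta|_1/2$. So $h(A)\le h(\Omega)$ implies
$$
\beta(B)\operatorname{tr}(W\Delta)+\frac{\mu_1}2|\Delta|_1\le2\mu_1\sqrt{K+w}\,\|\Delta\|_F.\tag{S.4}
$$
Let $x_k>-1$ be the eigenvalues of $W^{1/2}\Delta W^{1/2}$, and put $u=(\sum_kx_k^2)^{1/2}\ge\|\Delta\|_F/\tau$. The determinant constraint says that $\sum_k\log(1+x_k)=0$. Since $x-\log(1+x)\ge x^2/\{2(1+|x|)\}$ for $x>-1$,
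$$
\operatorname{tr}(W\Delta)=\sum_k\{x_k-\log(1+x_k)\}\ge\frac{u^2}{2(1+u)}.
$$
Now (S.4) gives $u/(1+u)=O(\sqrt K\eta)=o(1)$, so $u=O(\sqrt K\eta)$. The right side of (S.4) is then $O(K\eta^2)$. Both terms on the left are nonnegative, and $\operatorname{tr}(W\Delta)=K\{\alpha(A)-1\}$. The other two bounds follow. ∎

**Lemma 3.** *If $(A,B)\in\mathcal N$, $|G(A)-R|_\infty\le2C_0\eta$ and $f_j(B_j)\le f_j(L_j)$, then*
$$
|B_j-L_j|_1=O(\eta),\qquad p_j(B_j)-p_j(L_j)=O(\eta).
$$

*Proof.* Put $\delta=B_j-L_j$ and $\pi=p_j(B_j)-p_j(L_j)$. The vector $RL_j$ is the $j$th column of the lower triangular matrix $L^{-1}$, and $\delta$ vanishes beyond coordinate $j$. Hence
$$
\delta^{\mathrm T}RL_j=\delta_j/L_{jj}\ge\log(B_{jj}/L_{jj}).
$$
Write $G(A)=R+\{G(A)-R\}$ in the inequality $f_j(B_j)\le f_j(L_j)$. This gives
$$
\delta^{\mathrm T}R\delta+\mu_2\pi\le-\delta^{\mathrm T}\{G(A)-R\}(B_j+L_j)\le\gamma|G(A)-R|_\infty|\delta|_1,\tag{S.5}
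$$
and the last expression is at most $\mu_2|\delta|_1/2$.

For $l<j-d_j$, the $l$th group contributes $\|\delta_{1:l}\|_2\ge|\delta_l|$ to $\pi$. Each of the other $d_j$ groups contributes at least $-\|\delta\|_2$. Each of the $d_j+1$ coordinates $j-d_j,\dots,j$ of $\delta$ is at most $\|\delta\|_2$ in absolute value. Thus
$$
\pi\ge|\delta|_1-(2d+1)\|\delta\|_2.\tag{S.6}
$$
Combining (S.5) and (S.6),
$$
\tau^{-2}\|\delta\|_2^2+\frac{\mu_2}2|\delta|_1\le(2d+1)\mu_2\|\delta\|_2.
$$
The first term gives $\|\delta\|_2=O(\eta)$, and the second then gives $|\delta|_1=O(\eta)$. Finally, $-(2d+1)\|\delta\|_2\le\pi\le|\delta|_1/2$. ∎

*Proof of Theorem 1.* For (a), let $T$ be the single point $(\det\Omega)^{-1/K}\in[1/\tau,\tau]$. For (b), let $T=[t_0/2,2t_0]$. In (b) we have $P(L)\asymp J$, so for $t\in T$ both $t\lambda_1$ and $t^{-1/2}\lambda_2$ are comparable to $(\lambda_1\lambda_2^2)^{1/3}$, with constants free of $c_1$ and $c_2$. In either part, a sufficiently large $c_1$ therefore ensures that $\mu$ in (2.1) satisfies (S.3) for every $t\in T$.

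*Rates.* Let $(t,A,B)$ minimize $Q_\lambda(tA,t^{-1/2}B)$ over the compact set $T\times\mathcal N_0$. Replacing $A$ by $\Omega$, or one row $B_j$ by $L_j$, keeps the point in this set. Hence $h(A)\le h(\Omega)$, and $f_j(B_j)\le f_j(L_j)$ for every $j$. Lemma 2 applies and yields
$$
|G(A)-R|_\infty\le C_0\eta+O(\eta^2)\le2C_0\eta,
$$
so Lemma 3 applies to every row. This proves the first two bounds of (3.1) for $(A,B)$.

For the third, $\|B-L\|_F=O(\sqrt J\eta)=o(1)$ gives $\|B^{\mathrm T}B-L^{\mathrm T}L\|_F\le2\tau\|B-L\|_F+\|B-L\|_F^2=O(\sqrt J\eta)$. Therefore
$$
\|B^{\mathrm T}B\otimes A-\Sigma^{-1}\|_F\le\|B^{\mathrm T}B-L^{\mathrm T}L\|_F\|A\|_F+\|L^{\mathrm T}L\|_F\|A-\Omega\|_F=O(\sqrt m\,\eta).
$$

*Local minimality.* Since $\eta=o(r)$, the $\ell_1$ bounds in Lemmas 2 and 3 show that the inequalities defining $\mathcal N$ are strict at $(A,B)$. In (a), it follows that $(tA,t^{-1/2}B)$ is a local minimizer under the unit determinant constraint.

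In (b), the objective depends on $t$ only through $t\lambda_1J|A|_1+t^{-1/2}\lambda_2KP(B)$. By Lemmas 2 and 3, the unique minimizer of this expression over $t>0$ is
$$
\left\{\frac{\lambda_2KP(B)}{2\lambda_1J|A|_1}\right\}^{2/3}=t_0\{1+O(\eta)\}.
$$
This point is interior to $T$, so it equals $t$. The map $(t,A,B)\mapsto(tA,t^{-1/2}B)$ is a homeomorphism from $(0,\infty)\times\{(A,B)\in\mathcal P:\det A=\det\Omega\}$ onto $\mathcal P$. Hence $(tA,t^{-1/2}B)$ is a local minimizer on $\mathcal P$.

*Normalization.* Rescaling by a factor $1+O(\eta)$ preserves (3.1). This proves the last claim of (b), and it remains to show that $\rho=(A^{-1})_{11}=1+O(\eta)$. For $s$ near zero, the matrix $A_s=(1+\rho s)^{-1/K}(A+se_1e_1^{\mathrm T})$ has the same determinant as $A$. Thus
$$
h(A_s)=(1+\rho s)^{-1/K}\big[h(A)+s\{H(B)_{11}+\mu_1\}\big]
$$
has a local minimum at $s=0$. Differentiating, and using Lemma 1, $W_{11}=1$ and $|A|_1=O(K)$, we obtain
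$$
\rho=\frac{H(B)_{11}+\mu_1}{h(A)/K}=\frac{\beta(B)+O(\eta)}{\alpha(A)\beta(B)+O(\eta)}=1+O(\eta).\qquad∎
$$

### S2 Necessity: Proof of Proposition 1

Suppose that $(A,B)$ satisfies (3.1). By Cauchy–Schwarz and $(K+J)\epsilon^2\to0$,
$$
|A-\Omega|_1=o_p(rK),\qquad\max_j|B_j-L_j|_1=o_p(r).
$$
So $(A,B)\in\mathcal N$ with probability tending to one, and $|A|_1=|\Omega|_1+o_p(K)$. Also $\alpha(A)$ and $\beta(B)$ are $1+O_p(\eta)$. Lemma 1 then gives
$$
|G(A)-R|_\infty+|H(B)-W|_\infty=O_p(\eta).\tag{S.7}
$$

(a) Write the minimizer as $(tA,t^{-1/2}B)$, so that $(A,B)$ locally minimizes $Q_\mu$. Differentiating along $(sA,B)$ and $(sA,s^{-1/2}B)$ at $s=1$ gives
$$
\frac{\mu_2P(B)}{2J}=\frac{\mu_1|A|_1}K=1-\frac{\operatorname{tr}\{H(B)A\}}K=O_p(\eta).\tag{S.8}
$$
Hence $t=O_p(1)$ and $P(B)>0$.

Choose a row $B_j$ whose off-diagonal part $z$ is nonzero. Then $z^{\mathrm T}RL_j=0$ and $|z|_1\le p_j(B_j)$. Differentiating $f_j(B_j+sz)$ at $s=0$, and using (3.1) and (S.7), gives
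$$
\mu_2p_j(B_j)=-2z^{\mathrm T}G(A)B_j\le O_p(\eta)|z|_1.
$$
So $\mu_2=O_p(\eta)$, that is, $1/t=O_p(1)$.

Every $f_j$ is convex, so $f_j(B_j)\le f_j(L_j)$ for all $j$, and (S.5) and (S.6) hold. With (S.7) and $\eta/\mu_2=O_p(1)$, they give $P(B)=P(L)+o_p(J)$. The first equality in (S.8) now reads $t^{3/2}=t_0^{3/2}+o_p(1)$. Since $t_0$ is nonrandom and $1/t=O_p(1)$, we have $\liminf t_0>0$, which is the first claim. Taking $t=1$ gives the second.

(b) Here $\mu=\lambda$ and $B$ is unconstrained, so $P(B)=P(L)+o_p(J)$ as in (a). For $s$ near one, $A_s=sA+(1-s)e_1e_1^{\mathrm T}$ satisfies $(A_s^{-1})_{11}=1$ and $\det A_s=s^{K-1}\det A$. Differentiating $Q_\lambda(A_s,s^{-1/2}B)$ at $s=1$ gives
$$
\frac{\lambda_2KP(B)}{2\lambda_1J|A|_1}=1+\frac{1-H(B)_{11}-\lambda_1}{\lambda_1|A|_1}=1+O_p(1/K).
$$
The left side is $t_0^{3/2}+o_p(1)$, so $t_0\to1$.

(c) Take $J=2$, $n=K^2$, $\Omega=I$, $L_{11}=L_{22}=1$ and $L_{21}=4$, so that $t_0=1$. Let $Y_i=Z_iL^{-\mathrm T}$, where the entries of the $Z_i$ are independent fair signs. Suppose that $(tA,t^{-1/2}B)$ is a local minimizer of either kind in Theorem 1, with $(A,B)$ satisfying (3.1). Then $t\to1$ in probability, either because $\det(tA)=1$ or by the proof of (a).

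In both situations $A$ locally minimizes $h$ at fixed determinant. By homogeneity, it locally minimizes $h(A)/(\det A)^{1/K}$. One-sided derivatives in the directions $\pm(e_ke_l^{\mathrm T}+e_le_k^{\mathrm T})$ give
$$
|H(B)_{kl}-\nu(A^{-1})_{kl}|\le t\eta/8,\qquad \nu=h(A)/K=1+o_p(1).
$$
By (S.2), $H(B)_{kl}=H(L)_{kl}+o_p(\eta)$ uniformly over $k<l$. With probability tending to one, therefore, $|(A^{-1})_{kl}|\ge\eta/4$ whenever $k<l$ and $H(L)_{kl}>\eta/2$.

The entries $H(L)_{kl}$, $k<l$, are pairwise independent, and each is a mean of $2n$ independent signs. A sum of $N$ such signs exceeds $x\sqrt N$ with probability asymptotic to $1-\Phi(x)$ when $x\to\infty$ and $x=o(N^{1/6})$ (Feller, 1968, Chapter VII). Taking $x=(\log m/2)^{1/2}$ shows that each entry exceeds $\eta/2$ with probability $K^{-1/4+o(1)}$. By Chebyshev's inequality, at least $K^{3/2}$ entries do so with probability tending to one. Then $\|A^{-1}-I\|_F^2\ge K^{3/2}\eta^2/16$. But (3.1) and $K\eta^2\to0$ imply $\|A^{-1}-I\|_F^2=O_p(K\eta^2)$, a contradiction. ∎

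## References

Bühlmann, P. and S. van de Geer (2011). *Statistics for High-Dimensional Data*. Springer.

Feller, W. (1968). *An Introduction to Probability Theory and Its Applications*, Volume I (3rd ed.). Wiley.

Leng, C. and C. Y. Tang (2012). Sparse matrix graphical models. *Journal of the American Statistical Association 107*, 1187–1200.

Liang, C., W. Ma, and Y. Ma (accepted). Adaptive block banding precision matrix estimation for multivariate longitudinal data. *Statistica Sinica*. doi:10.5705/ss.202023.0131.

Loh, P.-L. and M. J. Wainwright (2015). Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima. *Journal of Machine Learning Research 16*, 559–616.

Lyu, X., W. W. Sun, Z. Wang, H. Liu, J. Yang, and G. Cheng (2020). Tensor graphical model: Non-convex optimization and statistical inference. *IEEE Transactions on Pattern Analysis and Machine Intelligence 42*. arXiv:1609.04522.

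Rothman, A. J., P. J. Bickel, E. Levina, and J. Zhu (2008). Sparse permutation invariant covariance estimation. *Electronic Journal of Statistics 2*, 494–515.

Sun, H. and K. Khare (2025). High dimensional convergence rates for sparse precision estimators for matrix-variate data. arXiv:2507.01741.

Tsiligkaridis, T., A. O. Hero, and S. Zhou (2013). On convergence of Kronecker graphical lasso algorithms. *IEEE Transactions on Signal Processing 61*. arXiv:1204.0585.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Yu, G. and J. Bien (2017). Learning local dependence in ordered data. *Journal of Machine Learning Research 18*(42), 1–60.
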